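\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\begin{document}

\title{On the Resolution Hardness of Random SAT with Few Communities: A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The community attachment model generates random $k$-CNF formulas that imitate the community structure of industrial SAT instances.
Mull, Fremont, and Seshia showed that when there are few communities, these formulas are nevertheless hard for resolution, and hence for conflict-driven clause learning (CDCL).
Their proof embeds the model in denser uniform random $k$-SAT and then relies on three lemmas of Beame and Pitassi.
In this paper we give a short proof that needs no embedding and imports no lower-bound lemma.
The only property of the model it uses is that the next variable written in the formula is hard to guess.
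We recover the general theorem of Mull et al.\ over its whole parameter range, and the same argument allows more communities.
For fixed $k \ge 3$, a formula with $n$ variables, $O(n)$ clauses, and $O(n^\alpha)$ communities, where $\alpha < (k-1)(k-2)/k^2$, has with high probability no refutation of size at most $2^{n^\lambda}$, for some $\lambda > 0$.
For $k = 3$ this widens the range from $\alpha < 1/10$ to $\alpha < 2/9$.
\end{abstract}

\section{Introduction}

SAT solvers based on \emph{conflict-driven clause learning} (CDCL) routinely handle very large industrial instances, yet they fail on much smaller random ones.
The failure is well understood: these solvers prove unsatisfiability by resolution, and random formulas with linearly many clauses almost never have short resolution refutations \cite{cs}.
The success is harder to account for.
One candidate explanation is \emph{community structure}, the tendency of variables to form groups with few clauses running between them.
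Such structure is common in industrial benchmarks \cite{agl} and correlates with solver performance \cite{newsham}.
Gir\'aldez-Cru and Levy \cite{gl} built it into a random model, the \emph{community attachment} model.

Mull, Fremont, and Seshia \cite{mfs} showed that this structure is not enough to make random instances easy.
Their main theorem is a resolution lower bound that trades off the numbers of clauses and communities.
For $k$-CNF formulas with $n$ variables, $O(n)$ clauses, and $O(n^\alpha)$ communities, it gives a bound of $2^{n^{\Omega(1)}}$ when $k = 3$ and $\alpha < 1/10$, or when $k \ge 4$ and $\alpha < \frac{k-2}{4(k-1)}$.
They design a sampling algorithm that extracts a formula from a much denser uniformly random one, verify that its output has the right distribution, and show that it rarely runs out of clauses.
This lets them transfer two sparsity properties from the uniform model and rerun the argument of Beame and Pitassi \cite{bp}, whose three main lemmas they quote.

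Li et al.\ \cite{hcs} later gave a much simpler proof of one consequence, that high modularity does not guarantee short refutations.
However, they construct their examples from formulas already known to be hard, which is different from analyzing the community attachment distribution.
The standard way to analyze a new distribution, taken for example by Bl\"asius et al.\ \cite{blasius} for power-law formulas, is to bound the width of refutations using expansion and then apply the size--width theorem of Ben-Sasson and Wigderson \cite{bsw}.

In this paper, we prove the theorem of Mull et al.\ from first principles, using neither the uniform model nor the size--width theorem.
For every fixed $k \ge 3$, we:
\begin{itemize}
 \item Bound the probability of a short refutation for any random $k$-CNF formula in which each variable occurrence is hard to guess from the earlier ones (Theorem \ref{thm:general}).
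 \item Obtain the main theorem of \cite{mfs}, with fewer hypotheses and a larger size bound, by substituting parameters (Theorem \ref{thm:mfs}).
 \item Show that with $O(n)$ clauses and $O(n^\alpha)$ communities, a $2^{n^{\Omega(1)}}$ lower bound on refutation by resolution or CDCL holds with high probability for all $\alpha < (k-1)(k-2)/k^2$ (Theorems \ref{thm:linear} and \ref{thm:cdcl}).
\end{itemize}

The ingredients are classical.
Satisfying the wide clauses of a refutation with a random restriction is the strategy of Beame and Pitassi \cite{bp}.
Finding a wide clause by means of variables that occur only once goes back to Chv\'atal and Szemer\'edi \cite{cs}, and Lemma \ref{lemma:wide} is a version of the argument in \cite{bp,bkps,bsw}.
Counting repetitions one occurrence at a time is a textbook way to show that random graphs expand \cite{vadhan}.
Our simplification is to count repeated and restricted variables \emph{together}, directly in the model of interest.
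This one count replaces the sampling algorithm with its four lemmas, both sparsity properties, and the averaging argument that fixes a restriction.

Section \ref{sec:background} sets out the definitions, Section \ref{sec:hardness} contains all of the proofs, and Section \ref{sec:discussion} considers the reach and limits of the method.

\section{Background} \label{sec:background}

\subsection{SAT}

A \emph{clause} is a disjunction of literals, and we write $|C|$ for the number of variables in the clause $C$.
A \emph{$k$-CNF formula} is a list of clauses, each on $k$ distinct variables.
When we speak of a set of clauses of a formula, clauses at different positions of the list count as different.
A \emph{restriction} $\rho$ assigns truth values to some of the variables, and it \emph{satisfies} a clause if it makes one of its literals true.
An \emph{extension} of $\rho$ is an assignment to all the variables that agrees with $\rho$.

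\subsection{Resolution and CDCL}

The resolution rule derives $A \lor B$ from $A \lor v$ and $B \lor \lnot v$.
A \emph{refutation} of $\varphi$ is a sequence of clauses, called \emph{lines}, that ends with the empty clause, and in which every line belongs to $\varphi$ or is derived by the rule from two earlier lines.
Its \emph{size} is the number of lines.

As in \cite{mfs}, CDCL means a solver all of whose added clauses are derived by resolution.
If such a solver reports after $T$ steps that $\varphi$ is unsatisfiable, then $\varphi$ has a refutation of size polynomial in $T$ and the size of $\varphi$ \cite{bks}.
This is the only outside result we use, and it is needed only for Theorem \ref{thm:cdcl}.

\subsection{Random SAT Instances with Community Structure}

\begin{definition}[\cite{gl}] \textbf{(Community Attachment Model)}
Let $c$ divide $n$, with $k \le c \le n/k$, and let $p \in [0,1]$.
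To sample from $F_k(n,m,c,p)$, split $n$ variables at random into $c$ \textbf{communities} of size $n/c$, and then draw $m$ clauses of length $k$ independently.
With probability $p$ a clause is uniform among those lying inside one community, and otherwise it is uniform among those meeting $k$ different communities.
\end{definition}
The variant $\widetilde{F}_k(n,m,c,p)$ of \cite{mfs} replaces ``$k$ different communities'' by ``at least two communities''.
We treat the two models together.
Throughout, $k \ge 3$ is fixed, while $m$, $c$, and $p$ may depend on $n$.
An event holds \emph{with high probability} if its probability tends to $1$ as $n \to \infty$.

\begin{remark}
Our lower bounds say that with high probability the formula has no short refutation, so that it is either satisfiable or hard to refute.
Whenever the probability of unsatisfiability is bounded away from $0$, dividing by it gives the same conclusion conditioned on unsatisfiability, which is how \cite{mfs} phrases it.
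The conditional form needs some such proviso.
For example, when $m = 2^k$ unsatisfiable formulas can occur, and all of them have refutations of constant size.
\end{remark}

\section{Average-Case Hardness} \label{sec:hardness}

We draw a formula and, independently, a random restriction.
The steps, carried out in Sections \ref{sec:unpredictable}--\ref{sec:cdcl}, are these:
\begin{enumerate}
 \item Note that the variable occurrences of the formula are hard to guess.
 \item Deduce that every small set of clauses is likely to have many unassigned variables that occur in it only once.
 \item Show that every refutation then has a wide line that the restriction fails to satisfy, which is unlikely if the refutation is short.
 \item Choose the parameters.
 \item Pass from resolution to CDCL.
\end{enumerate}
In what follows $\epsilon \in (0,1)$ is a constant, and $\gamma = (k-2-\epsilon)/2 > 0$.

\subsection{Defining Unpredictable Formulas} \label{sec:unpredictable}

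List the variable occurrences of a random $k$-CNF formula as $v_1, \dots, v_{km}$, clause by clause, taking each clause in uniformly random order.
We ask that this sequence be a weak random source in the sense of Chor and Goldreich \cite{cg}.

\begin{definition}
A random $k$-CNF formula is \textbf{$q$-unpredictable} if for every $i$ and every variable $v$ we have $\Pr[v_i = v \mid v_1, \dots, v_{i-1}] \le q$.
\end{definition}

\begin{lemma} \label{lemma:model}
A formula drawn from $F_k(n,m,c,p)$ or $\widetilde{F}_k(n,m,c,p)$ is $(kc/n)$-unpredictable.
\end{lemma}
\begin{proof}
It suffices to prove the bound with the communities fixed.
The clauses are then independent, so only the earlier variables of the current clause matter.
If $v$ is one of these, it cannot come next.
Otherwise it is one of at least $n/c - k + 1 \ge n/(kc)$ variables of its community that the clause has not used, and by symmetry all of those are equally likely to come next.
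\qed
\end{proof}

\subsection{Counting Private Variables} \label{sec:private}

A \emph{$\tau$-random restriction} treats the variables independently, giving each a uniformly random value with probability $\tau$ and otherwise leaving it unassigned.

\begin{definition}
Let $\rho$ be a restriction and $G$ a set of clauses of $\varphi$.
A variable is \textbf{private} in $G$ if it occurs exactly once in $G$ and is not assigned by $\rho$.
The pair $(\varphi,\rho)$ is \textbf{$r$-expanding} if every $G$ with $|G| \le r$ has at least $\epsilon |G|$ private variables.
\end{definition}

\begin{lemma} \label{lemma:count}
Let $\varphi$ be a $q$-unpredictable $k$-CNF formula with $m$ clauses, let $\rho$ be an independent $\tau$-random restriction, and let $r \ge 1$.
Then $(\varphi,\rho)$ fails to be $r$-expanding with probability at most $2\eta$, where
\begin{equation} \label{eq:eta}
\eta = 3^{k+1} \max\left\{ m\tau^{k-\epsilon},\; m (kq)^{\gamma+1} r^{\gamma} \right\}.
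\end{equation}
\end{lemma}
\begin{proof}
Fix the positions of a set $G$ of $s$ clauses, where $1 \le s \le r$, and read its $ks$ variable occurrences in order.
Label an occurrence R if its variable has already appeared in $G$, A if the variable is new to $G$ and assigned by $\rho$, and N otherwise.
Reveal $\rho$ on a variable only when that variable first appears in $G$.
Since $\rho$ is independent of $\varphi$, whatever has been revealed so far, the next label is R with probability at most $ksq$ and A with probability at most $\tau$.
So with $\theta = \max\{\tau, \sqrt{ksq}\}$, a given string of labels with $i$ A's and $j$ R's has probability at most $\theta^{i+2j}$.

Such a string has $ks - i - j$ N's.
Each of them marks a private variable unless an R later repeats it, so $G$ has at least $ks - (i + 2j)$ private variables.
If it has fewer than $\epsilon s$, then $i + 2j > (k-\epsilon)s$.
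As there are $3^{ks}$ strings, this has probability at most $3^{ks}\theta^{(k-\epsilon)s}$ (trivially so if $\theta > 1$).
Hence some set of $s$ clauses has too few private variables with probability at most
\[
\binom{m}{s} 3^{ks} \theta^{(k-\epsilon)s}
\le \left( 3^{k+1} \, \frac{m}{s} \max\left\{ \tau^{k-\epsilon}, (ksq)^{\gamma+1} \right\} \right)^{s}
\le \eta^s ,
\]
using $\binom{m}{s} \le (3m/s)^s$ and $1 \le s \le r$.
If $\eta \le 1/2$ these bounds sum to at most $2\eta$, and otherwise there is nothing to prove.
\qed
\end{proof}

\subsection{Bounding the Probability of a Short Refutation} \label{sec:bound}

The next lemma involves no randomness.

\begin{lemma} \label{lemma:wide}
If $r \ge 1$ and $(\varphi,\rho)$ is $r$-expanding, then every refutation of $\varphi$ has a line $C$ with $|C| > \epsilon r/2$ that $\rho$ does not satisfy.
\end{lemma}
\begin{proof}
Call a set $G$ of clauses of $\varphi$ a \emph{support} of a clause $C$ if every extension of $\rho$ that satisfies $G$ also satisfies $C$.
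Suppose $G$ is a smallest support of $C$, and $v$ is a private variable of $G$, occurring in $D \in G$.
By minimality, some extension of $\rho$ satisfies $G \setminus \{D\}$ and falsifies $C$, and it must then falsify $D$.
Flipping $v$ gives an extension of $\rho$ that satisfies $G$, and therefore $C$.
So $v$ occurs in $C$.
By expansion, it follows that
\begin{equation} \label{eq:shrink}
\text{if $C$ has a support of size at most $r$, it has one of size at most $|C|/\epsilon$.}
\end{equation}

Now suppose a refutation has no line of the required kind.
We show by induction that each of its lines has a support of size at most $r/2$.
A line satisfied by $\rho$ has the empty support.
Any other line $C$ has $|C| \le \epsilon r/2$.
It also has a support of size at most $r$, namely $\{C\}$ if it belongs to $\varphi$, and otherwise the union of the supports of its two premises.
So (\ref{eq:shrink}) completes the induction.
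Applying (\ref{eq:shrink}) to the last line shows that the empty set supports the empty clause, which is absurd.
\qed
\end{proof}

\begin{theorem} \label{thm:general}
Let $\varphi$ be a $q$-unpredictable $k$-CNF formula with $m$ clauses.
For all $\tau \in (0,1]$, $r \ge 1$, and $S > 0$, with $\eta$ as in (\ref{eq:eta}),
\[
\Pr[\, \varphi \text{ has a refutation of size at most } S \,] \le S e^{-\epsilon \tau r/4} + 2\eta .
\]
\end{theorem}
\begin{proof}
For each formula that has such a refutation, fix one.
Draw $\varphi$, and then an independent $\tau$-random restriction $\rho$.
A given line with more than $\epsilon r/2$ variables fails to be satisfied by $\rho$ with probability at most $(1-\tau/2)^{\epsilon r/2} \le e^{-\epsilon\tau r/4}$.
So the probability that a refutation was fixed for $\varphi$ and that this happens to one of its lines is at most $S e^{-\epsilon \tau r/4}$.
If a refutation was fixed and this happens to none of its lines, then $(\varphi,\rho)$ is not $r$-expanding by Lemma \ref{lemma:wide}.
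That has probability at most $2\eta$ by Lemma \ref{lemma:count}.
\qed
\end{proof}

\subsection{Choosing the Parameters} \label{sec:parameters}

It remains to substitute values into Theorem \ref{thm:general}, with $q = kc/n$ from Lemma \ref{lemma:model}.
We start with the general tradeoff of Mull et al.

\begin{theorem} \label{thm:mfs}
Let $k \ge 3$, $0 < \epsilon < 1$, and $\gamma = (k-2-\epsilon)/2$.
Let $x$, $t$, $z$ be positive functions of $n$ such that $z \to \infty$ and, for all large $n$,
\[
t \le x^{\gamma/(k-1)} n^{1 - 1/(k-1)} / z
\qquad \text{and} \qquad
m \le c^{-(\gamma+1)} x^{-\gamma} n .
\]
Then with high probability, a formula drawn from $F_k(n,m,c,p)$ or $\widetilde{F}_k(n,m,c,p)$ has no refutation of size at most $2^{xt}$.
\end{theorem}
\begin{proof}
We may assume $m \ge 1$ and $xt \ge 1$, since otherwise no such refutation exists.
Put $\tau = z^{1/2} t/n$ and $r = z^{-1/4} xn$.
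The hypotheses give
\[
m\tau^{k-1} \le z^{-(k-1)/2}, \qquad
m (kq)^{\gamma+1} r^\gamma \le k^{2\gamma+2} z^{-\gamma/4}, \qquad
\tau r = z^{1/4} xt .
\]
For large $n$, the first of these shows that $\tau \le 1$, and then the third shows that $r \ge 1$.
Since $\tau^{k-\epsilon} \le \tau^{k-1}$, the first two give $\eta \to 0$.
The third gives $2^{xt} e^{-\epsilon\tau r/4} \to 0$, so the claim follows from Theorem \ref{thm:general}.
\qed
\end{proof}

\begin{remark}
This contains \cite[Theorem 4]{mfs}.
That theorem places the same bound on $t$, writing the exponent $\gamma/(k-1)$ as $1 - \frac{1}{y(k-1)}$ with $y = \frac{2}{k+\epsilon}$.
It also requires $t \le xn/2$, $t \to \infty$, and $c = o(n)$.
Its condition on the number of clauses is
\[
m \le 2^{-7k/2} (1+\epsilon)^{-1} c^{-(k-1)} x^{-\gamma} n ,
\]
which implies ours because $\gamma + 1 \le k-1$.
It excludes refutations of size at most $2^{\epsilon x t/(4(k+\epsilon))}/8$, which is less than $2^{xt}$.
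\end{remark}

For linearly many clauses we do better by choosing $\tau$ and $r$ directly.

\begin{theorem} \label{thm:linear}
Let $k \ge 3$, $m = O(n)$, and $c = O(n^\alpha)$ with $0 \le \alpha < (k-1)(k-2)/k^2$.
Fix any $\lambda$ in the nonempty range
\[
0 < \lambda < 1 - \frac{1}{k} - \frac{\alpha k}{k-2} .
\]
Then with high probability, a formula drawn from $F_k(n,m,c,p)$ or $\widetilde{F}_k(n,m,c,p)$ has no refutation of size at most $2^{n^\lambda}$.
\end{theorem}
\begin{proof}
Choose $a > 1/k$ and $b < 1 - \alpha k/(k-2)$ with $b - a > \lambda$, and put $\tau = n^{-a}$ and $r = n^b$.
The two terms in (\ref{eq:eta}) are
\[
O\left(n^{1 - a(k-\epsilon)}\right)
\qquad \text{and} \qquad
O\left(n^{[\alpha(k-\epsilon) - (1-b)(k-2-\epsilon)]/2}\right).
\]
Both exponents are negative at $\epsilon = 0$, so $\eta \to 0$ for a small enough constant $\epsilon > 0$.
Since $\tau r = n^{b-a}$, we also have $2^{n^\lambda} e^{-\epsilon\tau r/4} \to 0$, and Theorem \ref{thm:general} applies.
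\qed
\end{proof}

As $\lambda$ ranges over an open interval, $2^{n^\lambda}$ can be replaced by $2^{O(n^\lambda)}$.
The limit on $\alpha$ is $2/9$ for $k = 3$, and it always exceeds $\frac{k-2}{4(k-1)}$ because $2(k-1) > k$.
So Theorem \ref{thm:linear} contains both \cite[Theorems 5 and 6]{mfs}.

\subsection{Passing from Resolution to CDCL} \label{sec:cdcl}

Our last statement contains \cite[Theorems 7 and 8]{mfs}.

\begin{theorem} \label{thm:cdcl}
Under the hypotheses of Theorem \ref{thm:linear}, with high probability no run of CDCL proves the formula unsatisfiable within $2^{n^\lambda}$ steps.
If also $m \ge 2^k n$, then with high probability the formula is unsatisfiable and CDCL takes more than $2^{n^\lambda}$ steps.
\end{theorem}
\begin{proof}
Such a run would yield a refutation of size $2^{O(n^\lambda)}$, which with high probability does not exist by Theorem \ref{thm:linear} with a slightly larger $\lambda$.
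For the second claim we use the usual first moment bound.
In both models the signs of the literals are independent and uniform, so the expected number of satisfying assignments is $2^n (1 - 2^{-k})^m \le (2/e)^n \to 0$.
\qed
\end{proof}

\section{Discussion} \label{sec:discussion}

The community attachment model entered our lower bounds only through Lemma \ref{lemma:model}, which says that no variable is much more likely to come next than it would be in a uniform choice from one community.
This explains why neither $p$ nor the exact form of the clauses between communities matters.
The same lemma holds for the more general mixtures of clause types studied by Barak-Pelleg, Berend, and Saunders \cite{bbs}, provided that all clauses have length $k$ and the communities have at least $k$ variables.
The signs of the literals play no part in Theorems \ref{thm:general}--\ref{thm:linear} either, so these remain true if an adversary picks the signs after seeing the variables.

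It is instructive to compare with the size--width route.
Taking $\tau = 0$ in Lemmas \ref{lemma:count} and \ref{lemma:wide} gives a width bound of $\Omega(r)$, which the theorem of \cite{bsw} turns into a size bound of $2^{\Omega(r^2/n)}$.
That route still needs both lemmas, and adds the inductive proof of the size--width theorem where we need only the label A and the estimate $1 - \tau/2 \le e^{-\tau/2}$.
With our choice of $r$ it gives a better exponent than Theorem \ref{thm:linear} for $\alpha < (k-2)/k^2$, but nothing once $\alpha \ge (k-2)/(2k)$, which for $k = 3$ is $1/6$.

We do not claim that our range of $\alpha$ is optimal.
For $k = 3$, Mull et al.\ observed exponential growth experimentally at $\alpha = 0.1$, $0.2$, $0.3$, and $0.4$, and Theorem \ref{thm:linear} covers only the first two of these values.
Lemma \ref{lemma:count} bounds the chance of a repetition as though all the clauses of $G$ lay in a single community.
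A count that tracks how they are spread among the communities is a natural way to try to go further.

\end{document}
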